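# Minimax Estimation of Integrated Beta from Noisy Prices with Application to Its Long-Span Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how accurately integrated betas and their dynamics can be learned from $n$ days of $m$ prices observed with price-dependent and autocorrelated microstructure noise. Prices are continuous, and the spot covariance has regularity $H\in(0,1/2]$ and no instantaneous leverage. For every $n\ge1$, the minimax rate for the average integrated beta is
$$(n\sqrt m)^{-1/2}+(nm^3)^{-2H/(4H+5)}+m^{-2H}.$$
The same rate holds for every smooth non-affine functional of the spot covariance. To attain it, we measure covariance movements far below the pre-averaging time scale $m^{-1/2}$, using long returns as instruments for very short ones. We then derive the minimax rate for the parameters of the dynamic realized beta (DR Beta) model with exogenous covariance. Uniformly root-$n$ consistent estimation is possible if and only if $n=O(m^{12H/5})$. At Brownian regularity, our estimator is asymptotically equivalent to least squares on the true integrated betas when $n=o(m^{6/5})$, whereas the existing theory requires $n=o(m^{1/2})$.

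**Key words and phrases:** microstructure noise, minimax rate, rough volatility, time-varying beta, volatility functionals.

**JEL classification:** C14, C22, C58

## 1 Introduction

High-frequency data make it possible to measure an asset's market exposure day by day and to study the result as a time series (Barndorff-Nielsen and Shephard, 2004; Andersen et al., 2006). When beta moves within the day, a natural daily target is its time integral (Aït-Sahalia et al., 2020). This is a nonlinear functional of the spot covariance matrix. Jacod and Rosenbaum (2013) and Li et al. (2019) estimated such functionals from noise-free prices, and Chen (2018) obtained the rate $m^{-1/4}$ from $m$ noisy prices. Oh, Kim, and Wang (2023) obtained that rate for integrated beta under dependent noise. They also fitted an ARMA model, the DR Beta model, to $n$ daily estimates. Their parameter estimator has error $O_p(n^{-1/2}+m^{-1/4})$, and its limit theory needs $n^2/m\to0$.

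Conditions of this type are common when realized measures replace latent quantities (Li and Patton, 2018; Song et al., 2021). They fit actual samples poorly: the data of Oh et al. (2023) have $n=1762$ and $m=23400$, so $n^2/m\approx133$. For integrated variance without leverage, one can instead correct for the measurement error at fixed $m$ (Barndorff-Nielsen and Shephard, 2002; Bolko et al., 2023). Integrated beta is different. A regression over a window recovers a variance-weighted beta, so co-movement of beta and market variance inside the window creates a bias that does not average out over days. Under noise, this bias appears unavoidable, because windows shorter than $m^{-1/2}$ are dominated by noise. The known optimality results treat parametric volatility, linear functionals, or spot volatility on a fixed interval (Gloter and Jacod, 2001; Munk and Schmidt-Hieber, 2010; Reiß, 2011; Bibinger et al., 2014). They do not say how small this bias can be made.

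In this paper, we answer that question for covariance processes of regularity $H\le1/2$. This range includes diffusive and rough volatility (Gatheral et al., 2018). The minimax rate for the average of $n$ integrated betas is
$$\rho_{n,m}=(n\sqrt m)^{-1/2}+(nm^3)^{-2H/(4H+5)}+m^{-2H}.\tag{1.1}$$
The minimax rate for each DR Beta coefficient is $n^{-1/2}+\rho_{n,m}$. For $H=1/2$, this is of order
$$n^{-1/2}+(nm^3)^{-1/7}+m^{-1}.$$
Thus the time scale $m^{-1/2}$, which would leave a bias of order $m^{-H}$, does not limit the resolution of the data.

The estimator rests on a fourth-moment identity. Take one driftless asset with a given variance path. Let $A_1,A_2$ be returns per unit time over two short disjoint intervals, on which the average variances are $\Sigma_1,\Sigma_2$. Let $U$ be a long return that covers both intervals. Then
$$\mathbb E[A_1A_2U^2]=2\Sigma_1\Sigma_2 .$$
Suppose the short intervals are $\lambda$ times shorter than $m^{-1/2}$. Under noise, a product of two local variance estimates has standard deviation of order $\lambda^4$. The identity has only two short factors, which lowers the order to $\lambda^3$. Our lower bound shows that this gain is all that is available.

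Several ingredients come from earlier work. We use pre-averaging (Jacod et al., 2009), the nested products of Zhou (1996), and a differencing device like that of Li and Linton (2022). Expanding around a pilot and estimating the polynomial terms without bias is classical in functional estimation (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008), as are random-sign priors (Ingster and Suslina, 2003). The middle exponent in (1.1) has the form found for quadratic functionals in deconvolution (Butucea, 2007).

Our assumptions and those of Oh et al. (2023) are not nested. We allow rough covariance and an arbitrarily irregular noise scale. Our upper bounds exclude jumps, instantaneous leverage, and noise dependence of infinite range.

Section 2 constructs the estimator and shows that it is rate optimal. Section 3 treats the DR Beta model, and Section 4 concludes. All proofs are in the Appendix.

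## 2 Minimax integrated beta estimator

### 2.1 Model setup

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_w$ for the $L^w$ norm. The $d$-dimensional log price follows
$$dX_t=\mu_t\,dt+\Sigma_t^{1/2}\,dW_t,\qquad -1\le t\le n+1,$$
where $W$ is an $(\mathcal F_t)$-Brownian motion. We set $\mathcal F_t=\mathcal F_{-1}$ for $t<-1$. The observations are
$$Y_j=X_{t_j}+\epsilon_j,\qquad t_j=j/m\in[-1,n+1].$$
The two extra days serve only to avoid boundary cases. The estimators use a vanishing fraction of them.

Let $\mathcal S$ be a compact convex set of positive definite matrices with nonempty interior, and let $F$ be $C^\infty$ on a neighborhood of $\mathcal S$. The daily targets are
$$I_i=\int_{i-1}^iF(\Sigma_t)\,dt,\qquad i=1,\dots,n.$$
Integrated beta corresponds to $F(\Sigma)=\Sigma_{12}/\Sigma_{11}$. Multi-factor betas, correlation, idiosyncratic variance, and quarticity are other examples.

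We fix $H\in(0,1/2]$, $\delta\in(0,1)$, $b_0\in\mathbb N$, and constants $C_w\ge\sqrt{dw}$ for $w\in\mathbb N$.

**Assumption 1.**

(a) We have $\Sigma_t\in\mathcal S$ and $|\mu_t|\le C_1$. For all $w,t,t'$,
$$\|\Sigma_t-\Sigma_{t'}\|_w+\|\mu_t-\mu_{t'}\|_w\le C_w|t-t'|^H.$$

(b) The pair $(\mu_t,\Sigma_t)$ is $\mathcal F_{t-\delta}$-measurable.

**Assumption 2.** We have $\epsilon_j=\vartheta_{t_j}\chi_j$, where $\vartheta$ is an adapted matrix process with $|\vartheta_t|\le C_1$. The sequence $(\chi_j)$ is centered, $b_0$-dependent, and independent of $\mathcal F_\infty$, with $\|\chi_j\|_w\le C_w$ for all $w$.

Let $\mathcal P_H$ be the class of these models, and put $\mathcal H_t=\mathcal F_t\vee\sigma(\chi_j:t_j\le t)$.

**Remark 1.** The increment bound in Assumption 1(a) holds with $H=1/2$ for bounded continuous Itô semimartingales with bounded coefficients. It holds for Lipschitz functions of a fractional Brownian motion with Hurst index $H$. Assumption 1(b) holds when $(\mu,\Sigma)$ is independent of $W$, since its path can then be placed in $\mathcal F_{-1}$. It also permits any reaction to past prices after an arbitrarily short fixed delay. The noise law is unknown and need not be stationary.

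### 2.2 The estimator

Let $k=\lceil\sqrt m\rceil$, and choose a short window $b$ with $b_0\le b\le k$. For $j'\ge j+2b$, define the pre-averaged return
$$R^b(j,j')=\frac1b\sum_{u=0}^{b-1}(Y_{j'+u}-Y_{j+u}).$$
We call its two runs of $b$ observations its *windows*. Its signal part is $\int\psi\,dX$, where $0\le\psi\le1$, $\psi=0$ outside $(t_j,t_{j'+b}]$, and $\psi=1$ on $(t_{j+b},t_{j'}]$. Put
$$A_j^b=\frac m{2b}R^b(j,j+2b),\qquad Z_j^b=\operatorname{sym}\{A_j^b\,R^b(j-2b,j+4b)^\top\},$$
where $\operatorname{sym}$ denotes the symmetric part. The signal part of $A_j^b$ is $\int\kappa_j^b\,dX$. Here $\kappa_j^b$ is a probability density on $(t_j,t_{j+3b}]$, and $m^{-1}\sum_j\kappa_j^b=1$. The matrix $Z_j^b$ estimates
$$\Sigma_j^b=\int\kappa_j^b(t)\Sigma_t\,dt .$$

We divide each day into $k$ blocks $\mathcal B_l=\{j:(l-1)/k\le t_j<l/k\}$ and set $j_l=\min\mathcal B_l$. A block contains at most $k$ observations.

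**Step 1: products of local covariances.** On block $l$, the instruments are
$$\begin{aligned}U_1&=R^k(j_l-4k,\,j_l+20k)-R^k(j_l-34k,\,j_l-10k),\\ U_2&=R^k(j_l-6k,\,j_l+22k)-R^k(j_l-36k,\,j_l-8k).\end{aligned}$$
For $j\in\mathcal B_l$, let
$$\tilde A_1=A^b_j-A^b_{j+30k},\qquad \tilde A_2=A^b_{j+4b}-A^b_{j+4b+30k}.$$
The subtracted terms serve only to remove the drift. With superscripts $u,v,x,y$ for coordinates, define the array $\Gamma_j^b$ by
$$G^{uvxy}=\tfrac12(\tilde A_1^u\tilde A_2^v+\tilde A_1^v\tilde A_2^u)U_1^xU_2^y,\qquad \Gamma^{uvxy}=\tfrac12(G^{uxvy}+G^{uyvx}-G^{uvxy}).$$
A symmetric bi-affine function of two symmetric matrices can be written as
$$f(z_1,z_2)=e_0+\langle e_1,z_1+z_2\rangle+\langle e_2,z_1\otimes z_2\rangle .$$
We take $e_2$ symmetric within each index pair and under exchange of the two pairs. We estimate $f(\Sigma_j^b,\Sigma^b_{j+4b})$ by
$$\mathcal E_j^bf=e_0+\langle e_1,Z_j^b+Z^b_{j+4b}\rangle+\langle e_2,\Gamma_j^b\rangle .$$

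**Step 2: a local expansion of $F$.** Let $M=\lceil2+12/H\rceil$, and put $S_a=Z^k_{j_l-(40+10a)k}$ for $a\ge1$. The pilot $\hat S_l$ is the projection onto $\mathcal S$ of the average of $S_{M+1},\dots,S_{M+\lceil m^{1/4}\rceil}$. Define
$$\pi(z_1,\dots,z_M)=\sum_{r=0}^M\frac1{r!\binom Mr}\sum_{a_1<\dots<a_r}\nabla^rF(\hat S_l)[z_{a_1}-\hat S_l,\dots,z_{a_r}-\hat S_l].\tag{2.1}$$
This is the unique symmetric multi-affine function whose diagonal is the degree-$M$ Taylor polynomial of $F$ at $\hat S_l$. Let $\partial_a$ denote differentiation in the $a$th argument, and set
$$f_r(z_1,\dots,z_r)=\frac1{r!}\sum_{a_1,\dots,a_r\ \mathrm{distinct}}\partial_{a_1}\cdots\partial_{a_r}\pi(S_1,\dots,S_M)[z_1-S_{a_1},\dots,z_r-S_{a_r}].$$
Each $f_r$ is symmetric and multi-affine in $z_1,\dots,z_r$, and it is affine in each of $S_1,\dots,S_M$. Whatever the values of $S_1,\dots,S_M$,
$$\pi(z,\dots,z)=\sum_{r=0}^Mf_r(z,\dots,z).\tag{2.2}$$

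**Step 3: aggregation.** The cubic term uses the intermediate window $b'=\min(k,\lceil bm^{1/4}\rceil)$. Define
$$\xi_l^b=\frac1m\sum_{j\in\mathcal B_l}\Big\{f_0+f_1(Z_j^b)+\mathcal E_j^bf_2+\mathcal E_j^{b'}f_3(\cdot,\cdot,Z^{b'}_{j+12b'})\Big\},\qquad \hat I_i^{\,b}=\sum_{l=(i-1)k+1}^{ik}\xi_l^b .$$
Let $b_*$ be an integer in $[b_0,k]$ closest to $m(nm^3)^{-1/(4H+5)}$.

All statements below hold for $m\ge m_0$ and all $n\ge1$. The constants $m_0$, $c>0$, and $C$ depend only on $F$ and the model class.

**Theorem 1.** *Under Assumptions 1 and 2, let $\varpi_i$ be $\mathcal H_{i-1-\delta}$-measurable weights with $|\varpi_i|\le1$. For $b_0\le b\le k$,*
$$\Big\|\frac1n\sum_{i=1}^n\varpi_i(\hat I_i^{\,b}-I_i)\Big\|_2\le C\Big\{\Big(\frac bm\Big)^{2H}+\Big(\frac{m^2}{nb^5}\Big)^{1/2}\Big\}.\tag{2.3}$$
*For $b=b_*$, the right-hand side is at most $C\rho_{n,m}$.*

The first term in (2.3) is the bias at time resolution $b/m$, and the second is the cost of that resolution. Unit weights give the average integrated beta. Other weights give moment conditions with lagged instruments.

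### 2.3 Lower bound

Call an interior point $\Sigma_*$ of $\mathcal S$ *regular* if $\nabla F(\Sigma_*)\ne0$ and $\nabla^2F(\Sigma_*)\ne0$. Regular points exist whenever $F$ is not affine on $\mathcal S$. For beta, every interior point is regular.

**Theorem 2.** *If $F$ is not affine on $\mathcal S$, then*
$$\inf_{\hat T}\ \sup_{\mathbb P\in\mathcal P_H}\mathbb P\Big(\Big|\hat T-\frac1n\sum_{i=1}^nI_i\Big|\ge c\rho_{n,m}\Big)\ge\frac14,$$
*where the infimum is over all estimators. This holds even with zero drift, covariance independent of $W$, and i.i.d. standard Gaussian noise.*

Theorems 1 and 2 give three regimes.

| Number of days | Minimax rate | Window $b_*$ |
|---|---|---|
| $n\le m^{2H-1/2}$ | $(n\sqrt m)^{-1/2}$ | $\asymp\sqrt m$ |
| $m^{2H-1/2}\le n\le m^{4H+2}$ | $(nm^3)^{-2H/(4H+5)}$ | $\asymp(m^{4H+2}/n)^{1/(4H+5)}$ |
| $n\ge m^{4H+2}$ | $m^{-2H}$ | $\asymp1$ |

**Remark 2.** For a single day, the rate $m^{-1/4}$ is attainable exactly when $H\ge1/4$. For smaller $H$, the rate is $m^{-6H/(4H+5)}$. This is faster than the bias order $m^{-H}$ that (2.3) gives for the conventional window. The proof of the lower bound $m^{-2H}$ does not use the noise, so in the third regime noise costs nothing in rate.

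## 3 Dynamic analysis of integrated betas

### 3.1 The DR Beta model

Following Oh et al. (2023), suppose that
$$I_i=\omega+\sum_{j=1}^p\alpha_jI_{i-j}+D_i+\sum_{j=1}^q\gamma_jD_{i-j},\qquad i>p\vee q,\tag{3.1}$$
where $p,q\ge1$. Write $\theta=(\omega,\alpha_1,\dots,\alpha_p,\gamma_1,\dots,\gamma_q)$ and
$$\varphi_\theta(z)=1-\sum_j\alpha_jz^j,\qquad \Upsilon_\theta(z)=1+\sum_j\gamma_jz^j,\qquad \nu_\theta=\omega/\varphi_\theta(1).$$

**Assumption 3.**

(a) The true value $\theta_0$ lies in a compact convex set $\Theta$ with nonempty interior. For $\theta\in\Theta$, the polynomials $\varphi_\theta$ and $\Upsilon_\theta$ have no common zero and no zero in $\{|z|\le1\}$, and $(\alpha_p,\gamma_q)\ne0$.

(b) The $D_i$ are martingale differences in their own filtration. They satisfy $|D_i|\le C_1$, and their conditional variances are at least $c_0>0$.

(c) The path of $(\mu,\Sigma)$ is $\mathcal F_{-1}$-measurable.

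Let $\mathcal Q_H$ be the class of models satisfying (3.1) and Assumptions 1–3.

**Remark 3.** Parts (a) and (b) are uniform versions of the usual ARMA conditions. Part (c) strengthens Assumption 1(b) to independence of $(\mu,\Sigma)$ and $W$. The noise scale may still depend on prices.

### 3.2 Parametric estimation

#### 3.2.1 Estimation procedure

Let $T_\theta$ be the $n\times n$ lower triangular Toeplitz matrix formed from the Taylor coefficients of $\varphi_\theta/\Upsilon_\theta$, and let $\Omega_\theta=T_\theta^\top T_\theta$. If $I=(I_1,\dots,I_n)^\top$ were observed, least squares would minimize
$$L_n(\theta)=n^{-1}(I-\nu_\theta\mathbf 1)^\top\Omega_\theta(I-\nu_\theta\mathbf 1).$$
Let $\hat\theta^{\rm or}$ be a minimizer over $\Theta$.

We cannot substitute $\hat I^{\,b}$ for $I$, because its variance may diverge. Instead, we linearize around $\hat I^{\,k}$ and difference out the products of nearby blocks. Put
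$$\check\xi_l=2\xi_l^b-\xi_l^k,\qquad\check I=2\hat I^{\,b}-\hat I^{\,k},\qquad s=20M+200,$$
and let $i(l)$ be the day that contains block $l$. Define
$$\begin{aligned}\hat L(\theta)={}&\frac1n(\check I-\nu_\theta\mathbf 1)^\top\Omega_\theta(\hat I^{\,k}-\nu_\theta\mathbf 1)\\&-\frac1n\sum_{\substack{1\le l,l'\le nk\\|l-l'|<s}}(\Omega_\theta)_{i(l)i(l')}(\check\xi_l-\check\xi_{l+2s})(\xi^k_{l'}-\xi^k_{l'-2s}).\end{aligned}\tag{3.2}$$
The estimator $\hat\theta$ minimizes $\hat L$ over $\Theta$, with $b=b_*$.

#### 3.2.2 Asymptotic theory

**Theorem 3.** *Uniformly over $\mathcal Q_H$,*
$$\mathbb E|\hat\theta-\theta_0|\le C(n^{-1/2}+\rho_{n,m}).$$
*If $n\to\infty$ and $n=o(m^{12H/5})$, then $\sqrt n(\hat\theta-\hat\theta^{\rm or})\to0$ in probability.*

**Theorem 4.** *Suppose that $\nu_{\theta_*}=F(\Sigma_*)$ for an interior point $\theta_*$ of $\Theta$ and a regular point $\Sigma_*$, and that $c_0$ is sufficiently small. Then, for every unit vector $e$,*
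$$\inf_{\hat T}\ \sup_{\mathbb P\in\mathcal Q_H}\mathbb P\big(|\hat T-e^\top\theta_0|\ge c(n^{-1/2}+\rho_{n,m})\big)\ge\frac14 .$$

We have $\rho_{n,m}=O(n^{-1/2})$ exactly when $n=O(m^{12H/5})$. Theorems 3 and 4 therefore show that this condition is necessary and sufficient for uniform root-$n$ consistency, for each coefficient separately. Below the threshold, $\hat\theta$ inherits any limit law of least squares on the true integrated betas.

**Remark 4.** The window need not be tuned to $H$. The proof of Theorem 3 applies to any $b$, with the bound (2.3) in place of $\rho_{n,m}$. Take $b=\lceil m^{2/5}\log m\rceil$ and compute $M$ from a lower bound for $H$. Equivalence to $\hat\theta^{\rm or}$ then holds whenever $n=o(m^{12H/5}/(\log m)^{4H})$.

**Remark 5.** For $m=23400$, the quantity $m^{12H/5}$ is about $175{,}000$ at $H=1/2$ and about $11$ at $H=0.1$, while $m^{1/2}\approx153$. These figures ignore constants. For $H=1/2$, our class contains more than semimartingales with bounded coefficients, and the lower bounds refer to this larger class.

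## 4 Conclusion

We have found the minimax rates for integrated beta and for its ARMA dynamics at every sample length, with no logarithmic gaps. The optimal procedure uses windows on which returns are dominated by noise, and it extracts their information through long instruments. The construction is designed for rates, and we have not optimized its constants or studied it numerically. The lower bounds remain valid in any larger model, but we make no claim that they are attained under jumps or instantaneous leverage.

## Appendix. Proofs

We write $O_*(x)$ for a quantity whose $L^w$ norm is at most $C(w)x$ for every $w$, uniformly in all indices and over the model class. By Hölder's inequality, such bounds multiply. Put
$$\eta=k/m\asymp1/k,\qquad h=b/m,\qquad h'=b'/m,\qquad\lambda=k/b,\qquad V_b=m^2/b^5\asymp\eta\lambda^5 .$$
Since $H\le1/2$, $h\ge1/m$, and $h'\le2hm^{1/4}$, we have
$$h\le h^{2H},\qquad \eta^{1+2H}\le\eta^{4H}\le Ch^{2H},\qquad h'\eta^H\le h'^{2H}\eta^H\le Ch^{2H}.\tag{A.1}$$

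### A.1 Proof of Theorem 1

#### A.1.1 Properties of the local statistics

Let $\tau_l=t_{j_l-(44+10M)k}$ and $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal H_{\tau_l}]$. The pilot $\hat S_l$ is $\mathcal H_{\tau_l}$-measurable. Every other observation in $\xi_l^b$ comes at least $2k$ observations after $\tau_l$ and has index below $j_l+38k$. In particular, $\xi_l^b$ is $\mathcal H_{\tau_{l+s}}$-measurable for large $m$.

For large $m$, these observations lie in $(\tau_l,\tau_l+\delta]$, and two facts follow.

* **(G)** Given $\mathcal H_{\tau_l}$, the coefficients on this interval are known, and $X$ has independent Gaussian increments there.
* **(N)** Given $\mathcal H_{\tau_l}\vee\mathcal F_\infty$, noise averages over windows separated by at least $b_0$ unused observations are independent and centered. An average over $b$ observations has conditional $L^w$ norm $O(b^{-1/2})$.

Each product of returns in $\xi_l^b$ uses any window at most once, and its windows are separated as in (N). Hence the noise can be deleted when we compute $\mathbb E_l$ of such a product.

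**Lemma 1.** *For $b_0\le b\le k$ and $j\in\mathcal B_l$, the following conditional expectations are bounded and satisfy:*

*(a) $\mathbb E_lZ^b_{j'}=\Sigma^b_{j'}+O(h)$ for $j'\in\{j,j+4b,j+12b\}$;*

*(b) $\mathbb E_l\Gamma_j^b=\frac12(\Sigma_j^b\otimes\Sigma^b_{j+4b}+\Sigma^b_{j+4b}\otimes\Sigma_j^b)+O_*(\eta^{1+2H})$;*

*(c) $\mathbb E_l[\Gamma_j^b\otimes Z^b_{j+12b}]=\mathbb E_l\Gamma_j^b\otimes\mathbb E_lZ^b_{j+12b}+O_*(h\eta^H)$.*

*The factorization in (c) is exact if $\Gamma_j^b$ is replaced by $Z_j^b$ or $Z^b_{j+4b}$.*

**Proof.** Delete the noise and use (G). The mean of a product of jointly Gaussian variables is a sum over partitions into singletons and pairs. Singletons contribute means, and pairs contribute covariances. All the means and covariances below are bounded.

(a) The weight of the wider return in $Z^b_{j'}$ equals one on the support of $\kappa^b_{j'}$. The covariance of the two factors is therefore $\Sigma^b_{j'}$. Their means are $O(1)$ and $O(h)$.

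(b) By the placement of the supports, for $a=1,2$,
$$\operatorname{Cov}(\tilde A_1,\tilde A_2)=0,\qquad \operatorname{Cov}(\tilde A_1,U_a)=\Sigma_j^b,\qquad \operatorname{Cov}(\tilde A_2,U_a)=\Sigma^b_{j+4b},$$
and $\operatorname{Cov}(U_1,U_2)=O(\eta)$. Assumption 1(a) gives $\mathbb E_l\tilde A_a=O_*(\eta^H)$ and $\mathbb E_lU_a=O_*(\eta^{1+H})$. Thus every term containing a singleton is $O_*(\eta^{1+2H})$.

Let $[uv|xy]$ denote the $(u,v,x,y)$ entry of the leading term in (b). The complete pairings give
$$\mathbb E_lG^{uvxy}=[ux|vy]+[uy|vx]+O_*(\eta^{1+2H}).$$
The bracket is symmetric within each index pair. The three terms that define $\Gamma^{uvxy}$ therefore combine to $[uv|xy]$.

(c) The two factors of $Z^b_{j+12b}$ are uncorrelated with $\tilde A_1$ and $\tilde A_2$. The error thus consists of the partitions in which one of these factors is paired with an instrument. At most one instrument then remains. In a nonzero term, some $\tilde A_a$ must be a singleton, and it contributes $O_*(\eta^H)$. The wider return in $Z^b_{j+12b}$ contributes $O(h)$, whether it is a singleton or is paired with an instrument.

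The last claim follows from disjoint supports. ∎

**Lemma 2.** *We have $\mathbb E_l(\xi_l^b)^2\le C\eta^2\lambda^5$.*

**Proof.** All norms in this proof are conditional on $\mathcal H_{\tau_l}$. Since $h\le C/b$, (G) and (N) give
$$\|A_j^b\|_w\le C\lambda^{3/2}\eta^{-1/2},\qquad\|Z_j^b\|_w\le C\lambda^2,\qquad\|U_a\|_w\le C\eta^{1/2},\qquad\|S_a\|_w\le C\quad(a\le M).$$
The statistic $\xi_l^b$ is a sum of boundedly many terms. Each is a product of a bounded coefficient, entries of $S_1,\dots,S_M$, possibly an entry of $U_1\otimes U_2$, and a sum $m^{-1}\sum_{j\in\mathcal B_l}\zeta_j$. Here $\zeta_j$ is an entry of one of
$$1,\qquad Z,\qquad\tilde A_1\otimes\tilde A_2,\qquad Z\otimes Z,\qquad\tilde A_1\otimes\tilde A_2\otimes Z .$$
The instruments are present exactly when $\tilde A_1\otimes\tilde A_2$ is. The last two types occur only with the window $b'$. In every case $|\mathbb E_l\zeta_j|\le C$.

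Consider the window $b$. The variable $\zeta_j$ uses only indices in $[j-2b,j+17b)\cup[j+30k,j+30k+7b)$. Split $\mathcal B_l$ into residue classes modulo $20b$, each with at most $2\lambda$ elements. Write $\zeta_j$ as its noise-free version plus a remainder. Within a class, the noise-free versions are independent by (G), and the remainders are conditionally independent and centered by (N). The Marcinkiewicz–Zygmund inequality, applied to each part, gives
$$\Big\|\frac1m\sum_{j\in\mathcal B_l}\zeta_j\Big\|_4\le C\eta\Big(1+\lambda^{-1/2}\max_j\|\zeta_j\|_4\Big).$$
By Hölder's inequality, the terms with window $b$ have $L^2$ norm at most $C\eta\lambda^{5/2}$.

The same argument bounds the terms with window $b'$ by $C\eta\lambda'^{9/2}$, where $\lambda'=k/b'$. Since $\lambda\le2\sqrt m$, we have $\lambda'\le\max(1,\lambda m^{-1/4})\le C\lambda^{1/2}$. Hence $\lambda'^{9/2}\le C\lambda^{5/2}$. ∎

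**Lemma 3.** *With $\Sigma^\circ=\Sigma_{t_{j_l}}$, we have $\hat S_l-\Sigma^\circ=O_*(m^{-H/4})$.*

**Proof.** Condition $S_a$ on $\mathcal H_t$ at $t=t_{j_l-(44+10a)k}$. As in Lemma 1(a), its conditional mean is a local average of $\Sigma$ plus $O(\eta)$. For the indices in the pilot, this equals $\Sigma^\circ+O_*(m^{-H/4})$. In chronological order, the centered $S_a$ are martingale differences with bounded moments. By Burkholder's inequality, their average is $O_*(m^{-1/8})$, and $1/8\ge H/4$. Projection onto $\mathcal S$ does not increase the error. ∎

#### A.1.2 A key decomposition

Let $g_l=m^{-1}\sum_{j\in\mathcal B_l}\kappa_j^b$.

**Proposition 1.** *We can write $\xi_l^b=\bar\xi_l^b+\mathcal M_l^b+\mathcal R_l^b$, where:*

*(a) $\mathcal M_l^b$ is $\mathcal H_{\tau_{l+s}}$-measurable, $\mathbb E_l\mathcal M_l^b=0$, and $\mathbb E_l(\mathcal M_l^b)^2\le C\eta V_b$;*

*(b) $\mathcal R_l^b=O_*(m^{-3})$;*

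*(c) $\bar\xi_l^b$ is a function of the path of $(\mu,\Sigma)$, $|\bar\xi_l^b|\le C\eta$, and*
$$\bar\xi_l^b=\int g_l(t)F(\Sigma_t)\,dt+O_*(\eta h^{2H}).$$

**Proof.** Put $\mathcal M_l^b=\xi_l^b-\mathbb E_l\xi_l^b$. Then (a) follows from Lemma 2.

The supports of $S_1,\dots,S_M$ are disjoint from one another and from those of the other returns. Since each $f_r$ is affine in each $S_a$, we can replace $S_a$ in $\mathbb E_l\xi_l^b$ by
$$\bar S_a=\mathbb E_lS_a=\Sigma^\circ+O_*(\eta^H).$$
Consequently, $\mathbb E_l\xi_l^b$ is linear in the coefficients of $\pi$. The multipliers are $O(\eta)$ and depend only on the path of $(\mu,\Sigma)$. Let $\pi^\circ$ be (2.1) with $\Sigma^\circ$ in place of $\hat S_l$. Define $\bar\xi_l^b$ as the value of this linear map at $\pi^\circ$, and $\mathcal R_l^b$ as its value at $\pi-\pi^\circ$.

*Part (b).* Let $P(z)=\pi(z,\dots,z)$. By uniqueness, $\pi-\pi^\circ$ has the form (2.1), centered at $\Sigma^\circ$, with $r$th derivative
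$$\nabla^rP(\Sigma^\circ)-\nabla^rF(\Sigma^\circ)=O(|\hat S_l-\Sigma^\circ|^{M+1-r}).$$
In forming $f_0,\dots,f_3$, we differentiate at most three arguments. A term of degree $r$ therefore keeps at least $r-3$ factors $\bar S_a-\Sigma^\circ$. Lemma 3 now gives $\mathcal R_l^b=O_*(m^{-(M-2)H/4})=O_*(m^{-3})$.

*Part (c).* Let $\bar f_r$ be $f_r$ built from $\pi^\circ$ and the $\bar S_a$, and put $Q_r(z)=\bar f_r(z,\dots,z)$. For $|t-t_{j_l}|\le C\eta$, we have $Q_r(\Sigma_t)=O_*(\eta^{rH})$. Taylor's theorem and (2.2) then yield
$$F(\Sigma_t)=\sum_{r=0}^3Q_r(\Sigma_t)+O_*(\eta^{4H}).\tag{A.2}$$

Next, we claim that
$$\bar\xi_l^b=\frac1m\sum_{j\in\mathcal B_l}\Big\{\bar f_0+\bar f_1(\Sigma_j^b)+\bar f_2(\Sigma_j^b,\Sigma^b_{j+4b})+\bar f_3(\Sigma_j^{b'},\Sigma^{b'}_{j+4b'},\Sigma^{b'}_{j+12b'})\Big\}+O_*(\eta h^{2H}).\tag{A.3}$$
For the first three terms, this follows from Lemma 1(a), (b) and (A.1). For the cubic term, Lemma 1(c) lets us replace $Z^{b'}_{j+12b'}$ by its conditional mean $\bar z$, at a cost $O_*(h'\eta^H)$. All coefficients of $\bar f_3(\cdot,\cdot,\bar z)$ are $O_*(\eta^H)$, because each of its terms contains a factor $\bar z-\bar S_a$. Applying Lemma 1(a), (b) to this function costs $O_*(h'\eta^H+\eta^{1+3H})$. Replacing $\bar z$ by $\Sigma^{b'}_{j+12b'}$ then costs $O_*(h'\eta^{2H})$. By (A.1), this proves (A.3).

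The first two terms of (A.3) sum exactly to $\int g_l(t)(Q_0+Q_1)(\Sigma_t)\,dt$.

For $r=2,3$, put $h_2=h$ and $h_3=h'$. Let $z_1,\dots,z_r$ be values of $\Sigma$ at times near the block that are within $Ch_r$ of one another. Expand
$$\bar f_r(z_1,\dots,z_r)-\frac1r\sum_{a=1}^rQ_r(z_a)$$
around $(z_1,\dots,z_1)$. The constant and linear terms cancel by symmetry. The quadratic terms are $O_*(\eta^{(r-2)H}h_r^{2H})$. The cubic terms, present only for $r=3$, are $O_*(h'^{3H})$. By (A.1) and $h'\le\eta$, the whole expression is $O_*(h^{2H})$.

Since $\bar f_r$ is multi-affine, we can integrate this estimate against the product of the $r$ densities $\kappa$. The order-$r$ term of (A.3) becomes
$$\int g_{l,r}(t)Q_r(\Sigma_t)\,dt+O_*(\eta h^{2H}),$$
where $g_{l,r}$ is the average of the $r$ corresponding block sums of densities. Both $g_{l,r}$ and $g_l$ take values in $[0,1]$. Both agree with the indicator of $[(l-1)/k,l/k]$ outside a set of length $Ch_r$. Replacing $g_{l,r}$ by $g_l$ therefore costs $O_*(h_r\eta^{rH})$, and
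$$h_r\eta^{rH}\le\eta\,(h_r/\eta)^{2H}\eta^{rH}=\eta\,h_r^{2H}\eta^{(r-2)H}\le C\eta h^{2H}.$$
Now (A.2) and (A.1) complete the proof. ∎

**Proof of Theorem 1.** The sum of $g_l$ over day $i$ lies in $[0,1]$ and equals the indicator of that day outside a set of length $Ch$. Hence
$$B_i^b:=\sum_{l:\,i(l)=i}\bar\xi_l^b-I_i=O_*(h^{2H}).\tag{A.4}$$
For large $m$, the weight $\varpi_{i(l)}$ is $\mathcal H_{\tau_l}$-measurable. The variables $\varpi_{i(l)}\mathcal M_l^b$ are then uncorrelated at lags of $s$ or more, so
$$\mathbb E\Big(\frac1n\sum_{l=1}^{nk}\varpi_{i(l)}\mathcal M_l^b\Big)^2\le Cn^{-2}\,nk\,\eta V_b\le CV_b/n .$$
The remainders contribute $O_*(km^{-3})$. This proves (2.3).

The two terms of (2.3) are equal when $b=m(nm^3)^{-1/(4H+5)}$, and they then give the middle term of (1.1). Truncation at $k$ gives the first term, and truncation at $b_0$ gives the last. ∎

### A.2 Proof of Theorem 2

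We use the two-point bound: if two laws are within $1/2$ in total variation and their targets differ by $2\varepsilon$, then every estimator errs by at least $\varepsilon$ with probability at least $1/4$ under one of them. Throughout, $X_{-1}=0$, $\mu=0$, and the noise is i.i.d. $N(0,\mathbf I_d)$.

**Lemma 4.** *Let $\Delta$ be a random symmetric matrix with finitely many values and $|\Delta|^2\le1/2$. Let $\Delta'$ be an independent copy. The chi-square divergence of the mixture $\mathbb E\,N(0,\mathbf I+\Delta)$ from $N(0,\mathbf I)$ is at most*
$$|\mathbb E\Delta|^2+2\,\mathbb E\langle\Delta,\Delta'\rangle^2 .$$

**Proof.** The likelihood ratio is square integrable because $|\Delta|<1$. Under the mixture, the Hermite generating function $\exp(\langle v,x\rangle-|v|^2/2)$ has mean
$$\mathbb E\exp(v^\top\Delta v/2)=\sum_{r\ge0}\frac{\langle\mathbb E\Delta^{\otimes r},v^{\otimes2r}\rangle}{2^rr!}.$$
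By Parseval's identity for Hermite polynomials, the divergence equals
$$\sum_{r\ge1}\frac{(2r)!}{4^r(r!)^2}\big|\operatorname{Sym}\mathbb E\Delta^{\otimes r}\big|^2\le\sum_{r\ge1}\big|\mathbb E\Delta^{\otimes r}\big|^2=\sum_{r\ge1}\mathbb E\langle\Delta,\Delta'\rangle^r ,$$
where $\operatorname{Sym}$ denotes full symmetrization. Since $|\langle\Delta,\Delta'\rangle|\le1/2$, the claim follows. ∎

Cut the time axis into segments $(t^-,t^+]$ of length $1/(2k)$. On each segment, reveal the vector
$$\mathcal O=\big(\sqrt k\,(X_{t^+}-X_{t^-}),\ (Y_j-X_{t^-})_{t^-<t_j\le t^+}\big).$$
For a deterministic covariance path, these vectors are independent and Gaussian. Together with the initial noise term, they determine the data.

Let $\mathcal V$ be the covariance of $\mathcal O$ when $\Sigma\equiv\Sigma_*$ on the segment. We claim that $\mathcal V\succeq c\mathbf I$. A linear form with coefficients $x_\circ,(x_j)$ has variance at least
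$$c\int_{t^-}^{t^+}\Big|\sqrt k\,x_\circ+\sum_{t_j\ge t}x_j\Big|^2dt+\sum_j|x_j|^2 .$$
A segment has at most $k$ observations, so $|\sum_{t_j\ge t}x_j|^2\le k\sum_j|x_j|^2$. Hence $|x_\circ|^2/2$ is at most twice the integral plus $\sum_j|x_j|^2$. This proves the claim.

Now add $\Psi'(t)\Xi$ to the covariance, where $\Xi$ is a fixed symmetric matrix and $\Psi(t^-)=0$. The $d\times d$ blocks of $\mathcal V$ change by
$$k\Psi(t^+)\Xi,\qquad\sqrt k\,\Psi(t_j)\Xi,\qquad\Psi(t_j\wedge t_{j'})\Xi .\tag{A.5}$$

Put $K_*=(nm^3)^{1/(4H+5)}$.

**Lemma 5.** *Suppose $K_*\ge\sqrt m$. There is an even integer $K\asymp K_*\wedge m$ such that the following holds for every sufficiently small constant $c_1>0$. Start from a deterministic path that equals $\Sigma_*$ on the first half of each day. Divide these half-days into bins of length $1/K$. On bin $r$ of day $i\in\{1,\dots,n\}$, add*
$$\varsigma_i\,\upsilon_{i,r}\sin(2\pi Kt)\,\Xi,\tag{A.6}$$
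*where $0\le\varsigma_i\le c_1K^{-H}$ and the $\upsilon_{i,r}$ are independent symmetric signs. Then the law of the data changes by at most $1/4$ in total variation.*

**Proof.** The primitive of the perturbation in one bin vanishes outside the interior of that bin, and it is $O(\varsigma_i/K)$ inside.

If $K_*>m$, take $K=2m$. No observation time is then interior to a bin, and the law of the data does not change.

Otherwise, take $K=2kJ$ with $J=\lceil K_*/(2k)\rceil$, so that $K_*\le K\le5K_*$. A segment has $J$ bins, each with at most $Cm/K$ observations. By (A.5), different bins change disjoint sets of entries of $\mathcal V$. The change from one bin has squared norm at most $C(\varsigma_i/K)^2(m/K)k$.

Let $\Delta_r$ be the change from bin $r$ with positive sign, multiplied on both sides by $\mathcal V^{-1/2}$. Then, for all real $x_1,\dots,x_J$,
$$\Big|\sum_rx_r\Delta_r\Big|^2\le\iota\sum_rx_r^2,\qquad \iota=Cc_1^2m^{3/2}K^{-3-2H}.$$
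Thus the Gram matrix of the $\Delta_r$ has operator norm at most $\iota$. For $\Delta=\sum_r\upsilon_{i,r}\Delta_r$ and small $c_1$, it follows that
$$\mathbb E\Delta=0,\qquad|\Delta|^2\le J\iota\le\tfrac12,\qquad\mathbb E\langle\Delta,\Delta'\rangle^2=\sum_{r,r'}\langle\Delta_r,\Delta_{r'}\rangle^2\le J\iota^2 .$$
There are $nk$ perturbed segments, and they remain independent under the mixture. By Lemma 4, the total chi-square divergence is at most
$$\exp(2nkJ\iota^2)-1\le\exp(Cc_1^4\,nm^3K^{-5-4H})-1\le\exp(Cc_1^4)-1 .$$
Taking $c_1$ small proves the lemma. ∎

**Proof of Theorem 2.** Let $\Sigma_*$ be regular. Note that $K_*^{-4H}=K_*^5/(nm^3)$.

*Case $K_*\ge\sqrt m$.* Here $\rho_{n,m}\asymp K^{-2H}$. Choose $\Xi$ with $\nabla^2F(\Sigma_*)[\Xi,\Xi]\ne0$. Whatever the signs, (A.6) changes $I_i$ by $\Phi(\varsigma_i)$, where
$$\Phi(\varsigma)=\frac12\int_0^1\big\{F(\Sigma_*+\varsigma\sin(2\pi u)\Xi)-F(\Sigma_*)\big\}du=\frac{\varsigma^2}8\nabla^2F(\Sigma_*)[\Xi,\Xi]+O(\varsigma^3).\tag{A.7}$$
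The increments of the perturbation are bounded by
$$Cc_1K^{-H}\min(1,K|t-t'|)\le Cc_1|t-t'|^H .$$
For small $c_1$, the perturbed model therefore belongs to $\mathcal P_H$. Compare the constant path $\Sigma_*$ with its perturbation at $\varsigma_i=c_1K^{-H}$. By (A.7), the targets differ by at least $cK^{-2H}$. Lemma 5 and the two-point bound give the result.

*Case $K_*<\sqrt m$.* Here $\rho_{n,m}\asymp(nk)^{-1/2}$. Compare the constant paths $\Sigma_*$ and $\Sigma_*+\varsigma\nabla F(\Sigma_*)$, with $\varsigma=c_1(nk)^{-1/2}$. In (A.5), we have $|\Psi|\le\varsigma/k$, so the change of $\mathcal V$ has squared norm at most $C\varsigma^2$. By Lemma 4, each of the $2k(n+2)$ segments has divergence at most $C\varsigma^2$. For small $c_1$, the two laws are within $1/2$ in total variation, while the targets differ by at least $c\varsigma$. ∎

### A.3 Proof of Theorem 3

The entries of $T_\theta$ and $\Omega_\theta$, and of each of their $\theta$-derivatives, decay geometrically away from the diagonal, uniformly in $n$ and $\theta$. We use $\varrho\in(0,1)$ for a generic decay factor. By the Sobolev embedding on $\Theta$, an expected $C^2(\Theta)$ norm is controlled by pointwise $L^1$ bounds, uniform in $\theta$, for finitely many derivatives. We write the estimates for the functions themselves. They use only boundedness and geometric decay, so they apply equally to each derivative.

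**Lemma 6.** *For $b_0\le b\le k$, we have $\mathbb E\|\hat L-L_n\|_{C^2(\Theta)}\le C\{h^{2H}+(V_b/n)^{1/2}\}$.*

**Proof.** The criterion (3.2) is affine in each of the arrays $(\check\xi_l)$ and $(\xi^k_l)$. Its bilinear part is $n^{-1}\sum_{l,l'}\Lambda_{ll'}\check\xi_l\xi^k_{l'}$, where
$$|\Lambda_{ll'}|\le C\varrho^{|l-l'|/k},\qquad\Lambda_{ll'}=0\quad\text{for }|l-l'|<s .$$
Indeed, the second line of (3.2) cancels the nearby products and introduces only products at distance greater than $s$.

Insert the decomposition of Proposition 1. By Lemma 2, $\|\xi_l^b\|_2\le Cm^{3/4}$. All terms containing some $\mathcal R_l$ therefore have total $L^1$ norm at most $Ck^2m^{-3}m^{3/4}\le Ch^{2H}$. Three kinds of terms remain.

*Terms with no $\mathcal M$.* With the vectors $B^b,B^k$ from (A.4), the first line of (3.2) gives
$$L_n(\theta)+\frac2n(B^b)^\top\Omega_\theta(I-\nu_\theta\mathbf 1)+\frac1n(2B^b-B^k)^\top\Omega_\theta B^k=L_n(\theta)+O_*(h^{2H}+\eta^{4H}).$$
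Since $\int g_l=1/k+O(1/m)$, Proposition 1(c) gives $\bar\xi_l-\bar\xi_{l\pm2s}=O_*(\eta^{1+H})$ for both windows. The second line of (3.2) is thus $O_*(\eta^{1+2H})$. By (A.1), all these errors are $O_*(h^{2H})$.

*Terms with one $\mathcal M$.* Because $|\bar\xi_l|\le C\eta$, the coefficients of $\mathcal M_l^b$ and $\mathcal M_l^k$ are bounded by $C/n$. They are $\mathcal F_{-1}$-measurable by Assumption 3(c). Proposition 1(a) and $V_k\le V_b$ bound the second moment of their sum by $CV_b/n$.

*Terms with two $\mathcal M$'s.* Put $\check{\mathcal M}_l=2\mathcal M_l^b-\mathcal M_l^k$. The sum $\sum_{l'\le l-s}\Lambda_{ll'}\mathcal M^k_{l'}$ is $\mathcal H_{\tau_l}$-measurable and has second moment at most $CV_k$. A second application of Proposition 1(a) gives
$$\mathbb E\Big(\frac1n\sum_l\check{\mathcal M}_l\sum_{l'\le l-s}\Lambda_{ll'}\mathcal M^k_{l'}\Big)^2\le CV_bV_k/n\le CV_b/n .$$
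For the part with $l\le l'-s$, exchange the roles of the two arrays. ∎

**Proof of Theorem 3.** Let $\psi_j(\theta)$ be the Taylor coefficients of $\varphi_\theta\Upsilon_{\theta_0}/(\Upsilon_\theta\varphi_{\theta_0})$, and put
$$\psi_*(\theta)=(\nu_{\theta_0}-\nu_\theta)\varphi_\theta(1)/\Upsilon_\theta(1).$$
By (3.1) and the boundedness of $I_i$ and $D_i$,
$$\{T_\theta(I-\nu_\theta\mathbf 1)\}_i=\sum_{j=0}^{i-1}\psi_j(\theta)D_{i-j}+\psi_*(\theta)+O(\varrho^i).$$
Define
$$\sigma_n^2=\frac1n\sum_iD_i^2,\qquad L^\circ(\theta)=\sigma_n^2\sum_{j\ge0}\psi_j(\theta)^2+\psi_*(\theta)^2 .$$
The sums of $D_{i-j}$, and of $D_{i-j}D_{i-j'}$ with $j\ne j'$, are sums of bounded martingale differences. Squaring the residuals and averaging therefore gives
$$\mathbb E\|L_n-L^\circ\|_{C^2(\Theta)}\le Cn^{-1/2}.\tag{A.8}$$
Chebyshev's inequality also gives $\mathbb P(\sigma_n^2<c_0/2)\le C/n$.

The polynomial $\varphi_\theta\Upsilon_{\theta_0}-\varphi_{\theta_0}\Upsilon_\theta$ is linear in the $(\alpha,\gamma)$ part of $\theta-\theta_0$. This linear map is injective by Assumption 3(a). Parseval's identity and compactness show that $\sum_{j\ge1}\psi_j(\theta)^2$ controls the squared norm of that part. The term $\psi_*(\theta)^2$ controls $(\nu_\theta-\nu_{\theta_0})^2$. Hence, on $\{\sigma_n^2\ge c_0/2\}$,
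$$L^\circ(\theta)-L^\circ(\theta_0)\ge c|\theta-\theta_0|^2,\qquad\nabla^2L^\circ(\theta_0)\succeq c\mathbf I .\tag{A.9}$$
Since $\hat L(\hat\theta)\le\hat L(\theta_0)$, on this event we have
$$c|\hat\theta-\theta_0|^2\le\|\hat L-L^\circ\|_{C^1(\Theta)}\,|\hat\theta-\theta_0| .$$
Lemma 6 and (A.8) prove the first assertion.

Now let $n\to\infty$ with $n=o(m^{12H/5})$, so that $\sqrt n\rho_{n,m}\to0$. Both $\hat\theta$ and $\hat\theta^{\rm or}$ are consistent. By (A.8) and (A.9), with probability tending to one, they lie in a convex neighborhood of $\theta_0$ in $\Theta$ on which $\nabla^2L_n\succeq c\mathbf I$. There,
$$c|\hat\theta-\hat\theta^{\rm or}|^2\le L_n(\hat\theta)-L_n(\hat\theta^{\rm or})\le\|\hat L-L_n\|_{C^1(\Theta)}\,|\hat\theta-\hat\theta^{\rm or}| .$$
Thus $\hat\theta-\hat\theta^{\rm or}=O_p(\rho_{n,m})=o_p(n^{-1/2})$. ∎

### A.4 Proof of Theorem 4

We keep the drift and noise of Section A.2. Let the $D_i$ be i.i.d. with density $d_0^{-1}\cos^2(\pi x/(2d_0))$ on $[-d_0,d_0]$, where $d_0$ is a small constant. We require $c_0\le\operatorname{Var}D_1$. The vector
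$$I(\theta)=\nu_\theta\mathbf 1+T_\theta^{-1}(D_1,\dots,D_n)^\top$$
satisfies (3.1). Put $\theta'=\theta_*+\varepsilon e$. For some constant $C'$ and all $i$,
$$|I_i(\theta')-I_i(\theta_*)|\le C'\varepsilon .$$

Since $\nabla F(\Sigma_*)\ne0$, there is a smooth curve $\Sigma(y)$ with $\Sigma(0)=\Sigma_*$ and $F(\Sigma(y))=F(\Sigma_*)+y$ for small $|y|$. Let $\phi$ be a smooth function supported in $(1/2,1)$ with integral one. For a sequence $x=(x_i)$ uniformly close to $F(\Sigma_*)$, define
$$\Sigma^x_{i-1+t}=\Sigma\big((x_i-F(\Sigma_*))\phi(t)\big),\qquad0\le t\le1,$$
and set $\Sigma^x=\Sigma_*$ outside $[0,n]$. This path has daily integrals $x_i$, equals $\Sigma_*$ on the first half of each day, and has a small Lipschitz constant. We take all variables that determine the paths to be $\mathcal F_{-1}$-measurable. For small $d_0$, $c_1$, and $\varepsilon$, the models compared below belong to $\mathcal Q_H$.

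*The term $n^{-1/2}$.* Compare the paths $\Sigma^{I(\theta_*)}$ and $\Sigma^{I(\theta')}$. In both models, the data are generated from $I$ by the same kernel. Given any bounded past, the two conditional densities of $I_i$ are translates of each other by at most $C\varepsilon$. Their square roots are Lipschitz and compactly supported, so their Hellinger affinity is at least $1-C\varepsilon^2$. Integrating successively from $i=n$ down to $i=1$, the affinity of the two laws of $I$ is at least $(1-C\varepsilon^2)^n$. The two-point bound therefore applies with $\varepsilon=cn^{-1/2}$.

*The term $\rho_{n,m}$.* If $K_*<\sqrt m$, then $\rho_{n,m}\le Cn^{-1/2}$ and nothing remains to prove. Otherwise, take $K$ and $\Xi$ as in the first case of the proof of Theorem 2. Let $\mathsf s$ be the sign of $\nabla^2F(\Sigma_*)[\Xi,\Xi]$, and define the reference sequence
$$x_i=I_i(\theta_*)-\mathsf sC'\varepsilon .$$
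For each $\theta\in\{\theta_*,\theta'\}$, we have $0\le\mathsf s\{I_i(\theta)-x_i\}\le2C'\varepsilon$. Take $\varepsilon=cK^{-2H}$ with $c$ small. By (A.7) and continuity, there is a smallest $\varsigma_i(\theta)\in[0,c_1K^{-H}]$ such that
$$\Phi(\varsigma_i(\theta))=I_i(\theta)-x_i .$$
Add the oscillation (A.6) with these amplitudes to $\Sigma^x$. The resulting daily integrals are exactly $I_i(\theta)$, so this model has parameter $\theta$.

Conditionally on $(D_i)$, Lemma 5 places each of the two models within $1/4$ in total variation of the common reference model $\Sigma^x$. Their unconditional laws are therefore within $1/2$ of each other. Their values of $e^\top\theta$ differ by $\varepsilon\asymp\rho_{n,m}$, and the two-point bound applies.

Choosing the larger of the two separations proves the theorem. ∎
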